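\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[The gain of regularized Anderson acceleration]{The gain of regularized Anderson acceleration: a proof without linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu, He and Tian [arXiv:2211.08578] showed that near the minimizer of a strongly convex function, regularized Anderson acceleration multiplies the contraction factor of gradient descent by the gain of its least-squares step, up to a vanishing remainder. We derive their theorem from the triangle inequality and the normal equations, with no Taylor expansion and no use of the continuity of the Hessian. The resulting estimate holds at every iteration and has an explicit remainder of second order. It also yields the local convergence of the iterates, which the original proof assumes.
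\end{abstract}

\maketitle

\section{Introduction}

This note is about Anderson acceleration (AA) \cite{An} for the problem
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x),
\end{equation}
where $f\in C^2$ and the eigenvalues of $D^2f$ lie in $[\mu,L]$ with $\mu>0$. For a step size $0<\eta\le 2/(L+\mu)$, gradient descent (GD) iterates the map
\[
G(x)=x-\eta\nabla f(x),
\]
which contracts toward the minimizer $x^*$ with factor $1-\eta\mu$. AA replaces $G(x_k)$ by an affine combination $x_{k+1}=\sum_j\alpha_jG(x_j)$ of recent values. The weights are chosen by regularized least squares so that $\sum_j\alpha_j\nabla f(x_j)$ is short. The length of this vector relative to that of $\nabla f(x_k)$ is the \emph{gain} $\delta_k\le1$.

The main theorem of Liu, He and Tian \cite[Theorem 3.2]{LHT} states that, as the iterates approach $x^*$,
\begin{equation}\label{goal}
\frac{\|\nabla f(x_{k+1})\|}{\|\nabla f(x_k)\|}\le\delta_k(1-\eta\mu)+o(1).
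\end{equation}
For quadratic $f$ the remainder is absent \cite[Theorem 3.1]{LHT}. Their proof of \eqref{goal} perturbs the quadratic case. It evaluates the gradient at the auxiliary point $y_k=\sum_j\alpha_jx_j$ and averages the Hessian along three kinds of segments. It then exhibits a cancellation between the averages, and controls what is left by a modulus of continuity and a bound on a regularized pseudoinverse.

We observe that no cancellation is needed. By the normal equations, the weight of an old iterate $x_j$ is at most a constant times $\|x_k-x_j\|$ times the norm of the optimized gradient. Each error term is therefore already small, and $x_{k+1}$ can be compared directly with $x_k$. This has three consequences.
\begin{itemize}
\item The estimate \eqref{goal} follows from two elementary inequalities, \eqref{tri} and \eqref{weights} below, for every window length and the whole range of step sizes.
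\item The remainder is explicit and of second order in the distances between the stored iterates. Only Lipschitz bounds enter the proof.
\item Local convergence follows from the same estimate and need not be assumed.
\end{itemize}

\subsection{Related work}
Toth and Kelley \cite{TK} proved local convergence of AA for smooth contractions when the weights stay bounded. One-step estimates containing the gain were obtained for general contractions by Evans, Pollock, Rebholz and Xiao \cite{EPRX}, and sharpened by Pollock and Rebholz \cite{PR}; both papers expand the residual in averaged Jacobians. Ouyang, Tao, Milzarek and Deng \cite[Theorem 2.13]{OTMD} require differentiability only at the fixed point. The shortest argument of this type that we know is that of Bian and Li \cite[(2.7)--(2.10)]{BL}. It passes through $y_k$, shows that $y_k\to x^*$, expands $G$ about $x^*$ and cancels the linear terms. In \cite{BL,OTMD} the remainder for a general window is small relative to the largest stored residual, so a further step would be needed to reach \eqref{goal}. All of these arguments linearize $G$. They address unregularized or adaptively regularized weights, and our proof does not replace them in those settings.

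The closest precedent for our argument is the study of unregularized AA with window length one under Lipschitz hypotheses, by Bian, Chen and Kelley \cite{BCK} and by Quartz, Liu and De Sterck \cite{QLD}. In particular, the one-term case of the identities \eqref{ids} and the first inequality in \eqref{tri} appear in \cite[Lemma 1 and Section 3.3]{QLD}. Controlling the weights through a quadratic penalty is an idea we take from Scieur, d'Aspremont and Bach \cite{SAB}; it is also used in \cite{LHT}. De Sterck, He and Krzysik \cite{DHK} observed numerically that a fixed penalty can return AA to the asymptotic rate of the underlying iteration. Our contribution is to combine the direct comparison with a componentwise bound on the weights, which proves the gain estimate for all window lengths.

\subsection{Organization}
Section \ref{review} fixes the iteration and the notation. Section \ref{results} states the two theorems and compares them with those of \cite{LHT}, and Section \ref{concl} concludes. The proofs are in Appendices \ref{pfA} and \ref{pfB}.

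\section{Review of Anderson acceleration}\label{review}

Let $f$, $\eta$ and $G$ be as above, and put $\rho=1-\eta\mu\in[0,1)$. Norms are Euclidean. For all $x,y\in\R^n$,
\begin{equation}\label{lip}
\begin{gathered}
\|G(x)-G(y)\|\le\rho\|x-y\|,\\
\mu\|x-y\|\le\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|.
\end{gathered}
\end{equation}
Indeed, the symmetric matrices $I-\eta D^2f$ and $D^2f$ have spectra in $[-\rho,\rho]$ and $[\mu,L]$, which gives the two upper bounds. The lower bound follows from the first line, since $\eta\nabla f(x)=x-G(x)$.

Fix a window length $m\ge1$, a starting point $x_0$ and, as in \cite{LHT}, a regularization parameter $\lambda>0$. Write
\[
g_j=\nabla f(x_j),\qquad m_k=\min\{m,k\},\qquad J_k=\{k-m_k,\dots,k-1\},
\]
and let $U_k$ be the matrix with columns $g_k-g_j$, $j\in J_k$. At step $k$, the method AA-GD finds the vector $\alpha=(\alpha_j)_{j\in J_k}$ that minimizes
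\begin{equation}\label{ls}
\|g_k-U_k\alpha\|^2+\lambda\|\alpha\|^2,
\end{equation}
and sets
\begin{equation}\label{aa}
\alpha_k=1-\sum_{j\in J_k}\alpha_j,\qquad
x_{k+1}=\sum_{j=k-m_k}^{k}\alpha_jG(x_j).
\end{equation}
We suppress the dependence of the weights on $k$. Since $J_0$ is empty, $x_1=G(x_0)$. This is Algorithm 1 of \cite{LHT} with $\beta=1$, regularized as in the theorems of that paper. Writing \eqref{ls} with the residuals $-\eta g_j$ in place of the gradients only rescales $\lambda$.

The minimizer of \eqref{ls} is $\alpha=(U_k^\top U_k+\lambda I)^{-1}U_k^\top g_k$, so the optimized gradient is
\[
p_k:=\sum_{j=k-m_k}^k\alpha_jg_j=g_k-U_k\alpha=\Pi_kg_k,
\]
where $\Pi_k=I-U_k(U_k^\top U_k+\lambda I)^{-1}U_k^\top$ and $\Pi_0=I$. The gain is
\[
\delta_k=\|p_k\|/\|g_k\|,
\]
and comparison with $\alpha=0$ in \eqref{ls} shows that $\delta_k\le1$. If some $g_k$ vanishes, the iteration stays at $x^*$ from then on. In that case we put $\delta_k=1$ and read the ratio in \eqref{goal} as zero.

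\section{The gain for gradient descent}\label{results}

We begin with the quadratic case, which is \cite[Theorem 3.1]{LHT}.

\begin{theorem}[Quadratic objectives]\label{thmA}
Let $f(x)=\frac12x^\top Ax-b^\top x$, where $A$ is symmetric with spectrum in $[\mu,L]$, $\mu>0$, and let $0<\eta\le2/(L+\mu)$. Then for all $k\ge0$ the iterates of AA-GD satisfy
\[
\|g_{k+1}\|\le\delta_k(1-\eta\mu)\|g_k\|
\]
and
\[
\|x_{k+1}-x^*\|\le\frac L\mu\,(1-\eta\mu)^{k+1}\Big(\prod_{j=0}^k\delta_j\Big)\|x_0-x^*\|.
\]
\end{theorem}

Appendix \ref{pfA} records the standard argument for completeness. The general case does not rely on it. To state that case, we measure the spread of the window by
\[
D_k^2=\sum_{j\in J_k}\|x_k-x_j\|^2.
\]

\begin{theorem}[General objectives]\label{thmB}
Let $f\in C^2(\R^n)$ have Hessian spectrum in $[\mu,L]$, $\mu>0$, let $0<\eta\le2/(L+\mu)$, and let $(x_k)$ be generated by AA-GD.
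\begin{itemize}
\item[(i)] For every $x_0$ and every $k\ge0$,
\begin{equation}\label{main}
\|g_{k+1}\|\le\delta_k(1-\eta\mu)\Big(1+\frac{2L}{\eta\lambda}D_k^2\Big)\|g_k\|.
\end{equation}
In particular, \eqref{goal} holds whenever $x_k\to x^*$, with remainder at most $2LD_k^2/(\eta\lambda)$.
\item[(ii)] For every $B>0$ there is $\varepsilon>0$, depending only on $B,m,\mu,L,\eta,\lambda$, with the following property. If, for some $K\ge0$,
\[
\|x_K-x^*\|\le\varepsilon\quad\text{and}\quad\|x_j-x^*\|\le B\ \text{ for } j\in J_K,
\]
then $x_k\to x^*$ at a geometric rate, and hence \eqref{goal} holds.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{pfB}.

\begin{remark}[Hypotheses]
Theorem 3.2 of \cite{LHT} is stated for $\|x_k-x^*\|$ sufficiently small at a large index. Its proof takes this to mean that $x_k\to x^*$ and that the window lies in a ball of radius less than one about $x^*$. So part (i) already contains that theorem. Part (ii) adds that one sufficiently good iterate forces convergence. The number $B$ may be arbitrarily large, and for $K=0$ the condition involving it is empty.
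\end{remark}

\begin{remark}[Order of the remainder]
Let $E_k=\max_{k-m_k\le j\le k}\|x_j-x^*\|$. In \cite[Remark 3.3]{LHT} the remainder is given the order $\omega(E_k)$, where $\omega$ is a modulus of continuity of $D^2f$. Ours is $O(E_k^2)$, because $D_k^2\le4mE_k^2$, and this implies the stated order. To see this, take the least modulus,
\[
\omega(t)=\sup_{\|x-y\|\le t}\|D^2f(x)-D^2f(y)\|.
\]
Subdividing a segment gives $\omega(1)\le\lceil1/t\rceil\,\omega(t)\le2\omega(t)/t$ for $0<t\le1$. If $\omega(1)>0$, it follows that $t^2=o(\omega(t))$ as $t\to0$. If $\omega(1)=0$, then $f$ is quadratic and Theorem \ref{thmA} gives remainder zero.
\end{remark}

\begin{remark}[The role of $\lambda$]
Both proofs need $\lambda>0$, and we do not assert Theorem \ref{thmB} for $\lambda=0$. The proof in \cite{LHT} uses a bound on $\|(U_k^\top U_k+\lambda I)^{-1}U_k^\top\|$ that is uniform in $k$. For $\lambda=0$ this matrix, when defined, is a left inverse of $U_k$, so its norm is at least $1/\|U_k\|$ and is unbounded as $x_k\to x^*$.

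A fixed $\lambda$ also limits the gain. By \eqref{lip} and \eqref{weights} below, $\|g_k-p_k\|\le L^2D_k^2\|p_k\|/\lambda$, and therefore
\[
0\le1-\delta_k\le L^2D_k^2/\lambda .
\]
Thus $\delta_k\to1$ along every convergent run, in agreement with the experiments in \cite{DHK}. This is a property of the algorithm, and it explains why \eqref{goal} can be proved without linearizing.
\end{remark}

\begin{remark}[Nonsmooth maps]
The proof uses nothing about $f$ beyond \eqref{lip}. Hence Theorem \ref{thmB} holds for any contraction $G$ of $\R^n$ with factor $\rho<1$, differentiable or not: replace $\nabla f(x)$ by $x-G(x)$ and take $\eta=1$, $\mu=1-\rho$, $L=1+\rho$. The price is that the constant in \eqref{main} does not improve when $G$ is nearly affine, as a constant obtained by linearization would.
\end{remark}

\section{Conclusion}\label{concl}

We have proved the gain estimate of Liu, He and Tian by comparing the Anderson step with the plain gradient step and reading the size of the weights from the normal equations. The auxiliary point, the averaged Hessians, their cancellation, the modulus of continuity and the pseudoinverse bound are all unnecessary. The inequality obtained in their place is valid at every step and implies local convergence.

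\appendix

\section{Proof of Theorem \ref{thmA}}\label{pfA}

Let $y=\sum_{j=k-m_k}^k\alpha_jx_j$, so that $x_{k+1}=y-\eta p_k$. Since $G$ is affine and the weights sum to one, we also have $x_{k+1}=G(y)$. Hence
\[
\eta\|g_{k+1}\|=\|G(y)-G(x_{k+1})\|\le\rho\|y-x_{k+1}\|=\eta\rho\,\delta_k\|g_k\|.
\]
This is the first claim. For the second, iterate it and use the bounds $\mu\|x_{k+1}-x^*\|\le\|g_{k+1}\|$ and $\|g_0\|\le L\|x_0-x^*\|$ from \eqref{lip}. \qed

\section{Proof of Theorem \ref{thmB}}\label{pfB}

\textbf{(i) The gain estimate.}
Put $s_k=\sum_{j\in J_k}|\alpha_j|\,\|x_j-x_k\|$. Since the weights sum to one, \eqref{aa} gives
\begin{equation}\label{ids}
\begin{aligned}
x_{k+1}-G(x_k)&=\sum_{j\in J_k}\alpha_j\big(G(x_j)-G(x_k)\big),\\
x_{k+1}-x_k&=\sum_{j\in J_k}\alpha_j(x_j-x_k)-\eta p_k.
\end{aligned}
\end{equation}
As $\eta g_{k+1}=x_{k+1}-G(x_{k+1})$ and $G$ contracts by $\rho$, the triangle inequality yields
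\begin{equation}\label{tri}
\begin{aligned}
\eta\|g_{k+1}\|&\le\|x_{k+1}-G(x_k)\|+\rho\|x_{k+1}-x_k\|\\
&\le\rho\big(\eta\|p_k\|+2s_k\big).
\end{aligned}
\end{equation}
The normal equations of \eqref{ls} read $\lambda\alpha_j=\langle g_k-g_j,p_k\rangle$ for $j\in J_k$. Thus $\lambda|\alpha_j|\le L\|x_k-x_j\|\,\|p_k\|$, and so
\begin{equation}\label{weights}
s_k\le\frac L\lambda D_k^2\,\|p_k\|.
\end{equation}
Inserting \eqref{weights} into \eqref{tri} and using $\|p_k\|=\delta_k\|g_k\|$ proves \eqref{main}. If $x_k\to x^*$, then $D_k\to0$, and \eqref{goal} follows because $\delta_k\rho\le1$.

\textbf{(ii) Local convergence.}
Let $M_k=\max_{k-m_k\le j\le k}\|g_j\|$. By \eqref{lip}, $D_k^2\le4mM_k^2/\mu^2$, so \eqref{main} gives
\[
\|g_{k+1}\|\le\phi(M_k)\|g_k\|,\qquad
\phi(t):=\rho\Big(1+\frac{8mL}{\eta\lambda\mu^2}\,t^2\Big).
\]
Since $\phi(0)=\rho<1$, we can fix $r\in(0,LB]$ with $\phi(r)<1$. Set
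\[
Q=\max\{1,\phi(LB)\},\qquad \varepsilon=rQ^{-m}/L.
\]
The hypotheses give $\|g_K\|\le rQ^{-m}$ and $M_K\le LB$. While $M_k\le LB$, a step multiplies the norm of the gradient by at most $Q$. By induction on $i$,
\[
\|g_{K+i}\|\le rQ^{i-m}\le r\quad\text{and}\quad M_{K+i}\le LB\qquad(0\le i\le m).
\]
Hence $M_{K+m}\le r$. Whenever $M_k\le r$, we have $\|g_{k+1}\|\le\phi(r)\|g_k\|$ and so $M_{k+1}\le r$. Therefore
\[
\mu\|x_k-x^*\|\le\|g_k\|\le r\,\phi(r)^{k-K-m}\qquad(k>K+m),
\]
which is the asserted convergence. \qed

\end{document}
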